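# Muirhead's differential equation and the limit laws of Roy's largest root under arbitrary covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that $X^tTX$ is negative definite, where $X$ is a real standard Gaussian matrix and $T$ is an indefinite symmetric matrix with negative trace. This probability satisfies a homogeneous form of Muirhead's differential equations. By reading one equation as the generator of a diffusion, we obtain an approximation whose error tends to zero, uniformly in $T$ and in the dimensions, as one explicit scale parameter tends to infinity. As a consequence we determine all limit laws of the largest root of $W_2^{-1}W_1$, for independent real central $m\times m$ Wishart matrices with arbitrary positive definite covariance matrices. The only assumption on the degrees of freedom is that $n_1\to\infty$ and $n_2-m\to\infty$. Under this assumption we also give necessary and sufficient conditions for a Tracy–Widom limit and for a normal limit.

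## 1 Introduction

Let $W_1,W_2$ be independent real central $m\times m$ Wishart matrices with $n_1$ and $n_2\ge m$ degrees of freedom and positive definite covariance matrices $\Sigma_1,\Sigma_2$. Roy's test of $\Sigma_1=\Sigma_2$ is based on the largest root $\ell_1$ of $W_2^{-1}W_1$. Non-null distributions of largest roots are classically written in terms of hypergeometric functions of a matrix argument. For a single Wishart matrix, Hashiguchi, Numata, Takayama and Takemura (2013) turned the differential equations of Muirhead (1970) into a practical method of evaluation. Hashiguchi, Takayama and Takemura (2018) extended it to $\ell_1$. This holonomic gradient method carries a vector of length $2^m$, so for large $m$ one looks for limit laws.

In the null case Johnstone (2008) obtained the Tracy–Widom limit. Low-rank alternatives were studied by Johnstone and Nadler (2017) and Wang and Yao (2017). For general spectra, following El Karoui (2007) and Lee and Schnelli (2016), Fan and Johnstone (2022) proved the Tracy–Widom limit at each regular edge of $X^tTX$, where $T$ is bounded and possibly indefinite and the dimensions are comparable. Theirs is the closest earlier result to ours.

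Other laws appear when the edge is not regular. Baik, Ben Arous and Péché (2005) found them for a complex Wishart matrix with finitely many critical spikes. The real case is due to Mo (2012) and Bloemendal and Virág (2013, 2016). In the determinantal setting, Borodin and Péché (2008) and Dimitrov (2024) considered infinite summable sequences of spikes.

The main purpose of this paper is to treat $\ell_1$ with no assumption on $\Sigma_1$, $\Sigma_2$ or the ratios of the dimensions. We assume only that $\min(n_1,n_2-m)\to\infty$. Then the standardized root is uniformly close to a law $F_\omega$, indexed by an explicit sequence $\omega_1\ge\omega_2\ge\dots\ge0$ with $\sum\omega_j^3\le1$. These laws are exactly the possible limits (Theorem 3). A Tracy–Widom limit holds if and only if $\omega_1\to0$, and a normal limit holds if and only if $\omega_1\to1$ (Theorem 4).

We deduce this from a more general result, Theorem 2, which approximates $\Pr[X^tTX<0]$ for indefinite $T$ with negative trace, whenever a scale $s(T)$ is large. With $T=A-\lambda B$ it applies to the largest root of a ratio of two Gaussian quadratic forms $X^tAX$ and $X^tBX>0$, where $A$ and $B$ need not commute. It also gives the probability that a random subspace avoids a quadratic cone. For convex cones this transition was located by Amelunxen, Lotz, McCoy and Tropp (2014), and its normal profile was established by Goldstein, Nourdin and Peccati (2017).

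Our method uses only one of Muirhead's equations. It is the generator of a process in which one eigenvalue diffuses and the others follow a Loewner flow. The description of edge laws by a diffusion is due to Ramírez, Rider and Virág (2011) and Bloemendal and Virág (2013), and their Riccati diffusion appears below as a limiting case. The link between operators of this form and Loewner flows is familiar from SLE (see Dubédat, 2007). The comparison of upper and lower limits by a maximum principle follows an idea of Barles and Perthame (1987).

Section 2 introduces the parameters. Section 3 derives the differential equation and the diffusion, and Section 4 gives bounds which do not depend on the dimension. The general approximation is proved in Section 5 and applied to Roy's root in Section 6. Section 7 characterizes the Tracy–Widom and normal limits, and Section 8 lists open problems.

## 2 Preliminaries

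Let $T$ be a real symmetric $N\times N$ matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_N$. Let $X$ be an $N\times n$ matrix of independent standard normal variables, and put
$$P_n(T)=\Pr[X^tTX<0],$$
where $<0$ means negative definite. This probability is nonincreasing in $n$ and in each $\sigma_j$. It is unchanged by positive rescaling of $T$ and by inserting zero eigenvalues.

For $z>0$ with $\sigma_1z<1$ define
$$q_j(z)=\frac{\sigma_jz}{1-\sigma_jz}>-1,\qquad \nu(z)=-\sum_{j=1}^Nq_j(z).$$
Each $q_j$ is convex and $zq_j'=q_j(1+q_j)$. We call $T$ *admissible* if $\operatorname{tr}T<0<\sigma_1$. Then $\nu$ has a unique maximizer $z_*$. Writing $q_j=q_j(z_*)$, we have $\sum q_j(1+q_j)=0$. Put
$$\nu_*=\nu(z_*)=\sum_jq_j^2,\qquad s=\Big\{\sum_jq_j^2(1+q_j)\Big\}^{1/3},\qquad u_j=\frac{q_j}{s},\qquad \xi=\frac{\nu_*-n}{s}.\tag{1}$$

For any $z$ and any $v>0$, the number $u=vq_j(z)$ satisfies
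$$v\,q_j\big(z(1+v\zeta)\big)=\frac{u(1+v\zeta)}{1-u\zeta}=u+u(u+v)\zeta+\frac{u^2(u+v)\zeta^2}{1-u\zeta}.\tag{2}$$
Take $z=z_*$ and $v=1/s$. Then $\mu_T=\sum_ju_j^2(u_j+v)\delta_{u_j}$ is a probability measure on $(-v,1]$, and
$$v\{\nu(z_*(1+v\zeta))-n\}=\xi-h_T(\zeta),\qquad h_T(\zeta)=\zeta^2\int\frac{\mu_T(du)}{1-u\zeta}.\tag{3}$$

Let $\Omega$ be the set of sequences $\omega_1\ge\omega_2\ge\dots\ge0$ with $\sum\omega_j^3\le1$. It is compact under coordinatewise convergence. For $\omega\in\Omega$ put
$$\gamma=1-\sum\omega_j^3,\qquad \mu_\omega=\gamma\delta_0+\sum\omega_j^3\delta_{\omega_j},$$
and define $h_\omega$ from $\mu_\omega$ as in (3). It is convex on $(-\infty,1/\omega_1)$ and tends to infinity at both ends. Both $h_\omega$ and, for $s\ge1$, $h_T$ satisfy
$$h(\zeta)\ge\zeta^2/(1+|\zeta|).\tag{4}$$

Let $\omega(T)=(u_1^+,u_2^+,\dots)\in\Omega$ be the sequence of positive parts, padded with zeros. We say that a sequence of pairs $(T,n)$ *converges to* $(\omega,x)$ if $s\to\infty$, $\omega(T)\to\omega$ and $\xi\to x$. The index of the sequence is always suppressed. Since $u_j\le j^{-1/3}$, convergence implies that $\mu_T\to\mu_\omega$ weakly and that $h_T\to h_\omega$ locally uniformly.

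The following lemma allows us to check convergence without locating $z_*$.

**Lemma 1.** *Consider a sequence of pairs $(T,n)$ together with positive numbers $z$ and $v\to0$. Suppose that $f(\zeta)=v\{\nu(z(1+v\zeta))-n\}$ is eventually defined at each point of an open interval and converges there pointwise to a nonconstant function $f_0$ with a maximizer $\zeta_0$. Then $T$ is eventually admissible, and $(T,n)$ converges to the point $(\omega,x)$ determined, for $\zeta$ near $0$, by*
$$x-h_\omega(\zeta)=c^{-1}f_0(\zeta_0+\zeta/c),\qquad c=\{-f_0''(\zeta_0)/2\}^{1/3}>0.$$

*Proof.* The function $-f''$ is a positive combination of functions $|p-\zeta|^{-3}$, with real poles $p$ outside the domain. Hence its values on a compact subinterval are uniformly comparable, and they bound its analytic continuation on a complex neighborhood. Concavity and pointwise convergence bound $\int|f''|$ on compact subintervals. By Vitali's theorem $f\to f_0$ with all derivatives, and comparability gives $f_0''<0$.

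Therefore the maximizer of $f$ tends to $\zeta_0$. Since $s^3=-z_*^2\nu''(z_*)/2$, we get $vs\to c$ and $\xi\to f_0(\zeta_0)/c$. By (3), every limit point $\omega$ of $\omega(T)$ satisfies the stated identity. It determines the moments of $\mu_\omega$, and hence $\omega$. ∎

We need two examples. Given $q_1,\dots,q_k>0$, put $Q=\sum q_j(1+q_j)$ and
$$T=\operatorname{diag}\Big(\frac{q_1}{1+q_1},\dots,\frac{q_k}{1+q_k},-\lambda I_p\Big),$$
where $p$ is large and $\lambda$ is the smaller root of $p\lambda/(1+\lambda)^2=Q$. Then $z_*=1$. As $p\to\infty$, the contribution of the negative eigenvalues to the sums in (1) vanishes. By the law of large numbers, $P_n(T)$ tends to the probability that a Wishart matrix with $n$ degrees of freedom and covariance $\operatorname{diag}(q_j/(1+q_j))$ has largest root below $Q$. In both examples we let $p$ grow fast enough.

**Example A.** Take $k=n\to\infty$ and $q_j=1+x(2n)^{-2/3}$. Then $(T,n)\to(0,x)$. After rescaling the covariance to $I_n$, the threshold is $4n+2^{4/3}n^{1/3}x+o(1)$. By Johnstone (2001), $P_n(T)$ tends to the real Tracy–Widom distribution function $F_{\rm TW}(x)$.

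**Example B.** Let $\omega$ have exactly $k$ nonzero terms and $\gamma=0$, and put $\theta=\sum\omega_j^2$. Take $q_j=r\omega_j$ and $n=\lfloor\theta r^2-xr\rfloor$, with $r\to\infty$. Then $(T,n)\to(\omega,x)$. By the central limit theorem, $P_n(T)$ tends to
$$\Pr\Big[\lambda_{\max}\big(\sqrt\theta\,Z-\theta\operatorname{diag}(\omega_1^{-1},\dots,\omega_k^{-1})\big)-\sum_j\omega_j\le x\Big].\tag{5}$$
Here $Z$ is symmetric with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it.

The points of Example B are dense in $\Omega$: truncate $\omega$ and restore the sum of cubes by many small equal terms. Hence every point of $\Omega\times\mathbb R$ is the limit of some sequence. Let $\overline F(\omega,x)$ and $\underline F(\omega,x)$ be the largest and smallest limit points of $P_n(T)$ over all sequences converging to $(\omega,x)$. By a diagonal argument both are attained, $\overline F$ is upper semicontinuous and $\underline F$ is lower semicontinuous.

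## 3 The differential equation and its diffusion

Write $D_j=\sigma_j\,\partial/\partial\sigma_j$.

**Theorem 1.** *Where all $\sigma_j\ne0$ and $\sigma_1>\sigma_2$, the function $P=P_n(T)$ is smooth and satisfies*
$$\Big[2D_1^2+nD_1+\sum_{j\ge2}\frac{\sigma_j}{\sigma_1-\sigma_j}(D_1-D_j)\Big]P=0.\tag{6}$$

*Proof.* Take $T$ diagonal, and let $x_j\in\mathbb R^n$ be the transposed rows of $X$. Let $\langle\cdot\rangle$ denote expectation restricted to the open set $\{X^tTX<0\}$. Absorbing $|\sigma_j|$ into the variance of $x_j$ shows smoothness and gives
$$D_jP=\tfrac12\langle|x_j|^2-n\rangle,\qquad (2D_1^2+nD_1)P=\tfrac12\langle|x_1|^4-(n+2)|x_1|^2\rangle.$$
If the local flow of a polynomial vector field $V$ preserves this open set, integration by parts gives $\langle\operatorname{div}V\rangle=\langle X\cdot V\rangle$.

The field $\dot X=Xx_1x_1^t$ changes $X^tTX$ by congruence. Hence
$$(N+n+1)\langle|x_1|^2\rangle=\langle|x_1|^4\rangle+\sum_{j\ge2}\langle(x_1\cdot x_j)^2\rangle.$$
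The field $\dot x_1=\sigma_j(x_1\cdot x_j)x_j$, $\dot x_j=-\sigma_1(x_1\cdot x_j)x_1$ leaves $X^tTX$ fixed. Hence
$$\langle(x_1\cdot x_j)^2\rangle=\frac{\langle\sigma_1|x_1|^2-\sigma_j|x_j|^2\rangle}{\sigma_1-\sigma_j}=\langle|x_1|^2\rangle+\frac{2\sigma_j}{\sigma_1-\sigma_j}(D_1-D_j)P.$$
Substitution gives (6). ∎

With $y_j=1/\sigma_j$ and $c=(N+n+1)/2$, equation (6) says that $\prod|y_j|^{-n/2}P$ is annihilated by
$$y_1\partial_1^2+c\,\partial_1+\frac12\sum_{j\ge2}\frac{y_j}{y_1-y_j}(\partial_1-\partial_j).$$
This is Muirhead's operator $g_1$ of Hashiguchi et al. (2013) without its terms $-y_1\partial_1-a$.

Assume $\sigma_1>\max(\sigma_2,0)$. Put $Y=1/\sigma_1$ and $\nu^\circ=-\sum_{j\ge2}q_j$. The operator in (6) generates the process
$$d\log Y=2\,dB+\{\nu^\circ(Y)-n\}\,d\tau,\qquad d\sigma_j=-\sigma_jq_j(Y)\,d\tau\quad(j\ge2),\tag{7}$$
where $B$ is a standard Brownian motion. The eigenvalues $\sigma_j$, $j\ge2$, are nonincreasing in time and keep their signs and their order.

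For illustration consider dimension two, with $n=1$ and $\sigma_2<0$. Then $\delta=\log(|\sigma_2|/\sigma_1)$ solves $d\delta=2dB+\tanh(\delta/2)d\tau$. It escapes to $+\infty$ with probability $(2/\pi)\arctan e^{\delta/2}$, which is indeed $P_1(T)$.

**Lemma 2.** *The process (7) exists for all time, and $P_n$ evaluated along it is a martingale.*

*Proof.* For $\sigma_j\le0$ we have $|q_j|<1$. If $\sigma_2>0$, then $\delta=\log(\sigma_1/\sigma_2)$ has noise $-2dB$ and drift at least $2/(e^\delta-1)-N\ge2/\delta-N-1$. Thus $\delta/2$ dominates a two-dimensional Bessel process with an added constant drift, which by Girsanov's theorem does not hit zero. So the drifts of $\log Y$ and $\log|\sigma_j|$ are bounded on finite time intervals. The second assertion follows from (6) and $0\le P_n\le1$. ∎

A small increase of $\sigma_1$ changes $P_n(T)$ and (1) arbitrarily little. Hence in a convergent sequence we may and do assume $\sigma_1>\sigma_2$.

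## 4 Bounds for a general dimension

### 4.1 A lower bound

**Lemma 3.** *Let $T$ be admissible, $R=\nu_*-n$ and $4\le K<R$. Let $[z_-,z_+]=\{z:\nu(z)\ge n+K\}$. Then*
$$1-P_n(T)\le\frac{R^2}{K^2}\Big\{10+4K\Big(\frac{z_+}{z_-}-1\Big)\Big\}\exp\Big(-\frac12\int_{z_-}^{z_+}\frac{\nu(z)-n}{z}\,dz\Big).$$

*Proof.* Move all eigenvalues by the deterministic equation $\dot\sigma_j=-\sigma_jq_j(z_-)$, where $z_\pm$ are recomputed from the current matrix $T_\tau$. Then $\nu$ increases pointwise, so $\eta_-=\log z_-$ decreases and $\eta_+=\log z_+$ increases. The $q_j(z_-)$ lie between $-1$ and $z_-/(z_+-z_-)$, so the flow exists for all time.

Write $q_j^\pm=q_j(z_\pm)$ and $r=z_+/z_--1$. We have $q_j^+-q_j^-=rq_j^-(1+q_j^+)$ and $\sum q_j^+=\sum q_j^-$. It follows that $\sum q_j^+(1+q_j^-)=0$, and so
$$r\sum q_j^+(1+q_j^+)q_j^-=\sum q_j^+(q_j^+-q_j^-)=\sum q_j^+(1+q_j^+)>0.$$
Differentiating $\nu(z_+)=n+K$ in $\tau$ now gives $\dot\eta_+=1/r$. Hence $l=\eta_+-\eta_-$ satisfies
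$$\dot l\ge1/(e^l-1).\tag{8}$$

Define $b(\eta)$ as the initial value of $\nu(e^\eta)-n$ on the initial interval, and as $K$ elsewhere. For $\eta_-\le\eta\le\eta_+$ put $f(\tau,\eta)=P_n(e^{-\eta}\oplus T_\tau)$. We apply (6) to the added eigenvalue. Since $\sigma_jq_j(Y)$ is nondecreasing in $Y$ and $P_n$ is monotone,
$$f_\eta\ge0,\qquad f_\tau+2f_{\eta\eta}+bf_\eta\le0.$$
Let $d\eta=2dB+b(\eta)d\tau$, started at $\eta_+(0)$, reflected downwards at $\eta_+$ and stopped at $\eta_-$. Then $f(\tau,\eta_\tau)$ is a supermartingale.

Because $\nu(z_-)>n$, at least $n$ eigenvalues satisfy $\sigma_jz_-\le-1/N$. All eigenvalues satisfy $\sigma_jz_-\le e^{\eta_--\eta}$. Thus $f\to1$ as $\eta-\eta_-\to\infty$, uniformly in $\tau$. On a path which is never stopped, $\eta-\eta_-$ is almost surely unbounded, since $b>0$, $l\to\infty$ and $B$ has arbitrarily large unit increments. Therefore
$$P_n(T)\ge f(0,\eta_+(0))\ge\Pr[\text{never stopped}].$$

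To estimate this probability put $\phi(\tau)=\exp(-\frac12\int_{\eta_-}^{\eta_+}b)$ and
$$V(\tau,\eta)=\int_\eta^\infty\exp\Big(-\frac12\int_{\eta_-}^yb\Big)dy+\frac2R\phi(\tau)e^{R(\eta-\eta_+)/2}+2R\int_\tau^\infty\phi.$$
The first two terms are nonincreasing in $\tau$. The operator $2\partial_\eta^2+b\partial_\eta$ kills the first, and since $b\le R$ it maps the second to at most $2R\phi$. Also $V_\eta=0$ at $\eta_+$ and $V\ge2/R$ at $\eta_-$. Hence $V$ is a nonnegative supermartingale, and the probability of stopping is at most
$$\frac R2V(0,\eta_+)=\phi(0)\Big\{\frac RK+1+R^2\int_0^\infty e^{-K(l(\tau)-l(0))/2}d\tau\Big\}.$$
By (8) the integral is at most $\frac2{K-2}(e^{l(0)}-1+\frac2K)$. The lemma follows. ∎

Take $K=s$ and pass to the limit, using (3) and (4). For $x\ge2$ we obtain
$$1-\underline F(\omega,x)\le26x^3\exp\Big(-\frac12\int_{\{h_\omega\le x-1\}}(x-h_\omega)\Big)\le26x^3e^{-(x-1)/2}.\tag{9}$$
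The last step uses $h_\omega\le1/2$ on $[-1/2,1/2]$.

### 4.2 Upper bounds

We now write (7) in local coordinates. Fix $z>0$ with $\sigma_2z<1$, and fix $v>0$. Put
$$t=\tau/v^2,\qquad Y/z=e^{vw}=1+v\rho.$$
From the eigenvalues at time $t$ define $u_j(t)=vq_j(z)$ for $j\ge2$, and $g_t(\zeta)=v\{\nu^\circ(z(1+v\zeta))-n\}$. Write $P(t)$ for the current value of $P_n$. With a rescaled Brownian motion,
$$dw=2dB+g_t(\rho)dt,\qquad \dot u_j(t)=-\frac{u_j(t)^2(u_j(t)+v)(1+v\rho)}{1-u_j(t)\rho}.\tag{10}$$
Let $u_j$ denote the initial values, and put
$$G=\sum_{j\ge2}(u_j-u_j(t)),\qquad \kappa_t=-\sum_{j\ge2}u_j(t)(u_j(t)+v),\qquad \Gamma_t(\zeta)=\sum_{j\ge2}\frac{u_j(t)^2(u_j(t)+v)}{1-u_j(t)\zeta}.$$
By (2) and (10),
$$g_t(\zeta)=g_0(0)+G+\kappa_t\zeta-\zeta^2\Gamma_t(\zeta),\qquad \dot G=(1+v\rho)\Gamma_t(\rho).\tag{11}$$
Since $\rho^2/(1+v\rho)=4v^{-2}\sinh^2(vw/2)$ and $u_j(t)>-v$, we also have
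$$\rho^2\Gamma_t(\rho)\ge w^2\dot G,\qquad \kappa_t\ge\kappa_0-vG.\tag{12}$$
Thus any motion of the other eigenvalues is accompanied by a negative drift of $w$.

**Lemma 4.** *Let $0<Y<z$, $\sigma_2z<1$ and $K>0$. If the tangent line to $\nu^\circ$ at $z$ is at most $n-2-K$ on $[0,z]$, then $P_n(T)\le e\,(Y/z)^{K/2}$.*

*Proof.* Take $v=1$ and $\beta=K-2G$. We may assume that initially $\beta|w|>2$, and we stop when $\beta|w|=2$. Until then (11) and (12) give $g_t(\rho)\le-2-\beta-w^2\dot G$. The drift of $V=e^{\beta w/2}$ is
$$V\{\beta^2/2+\beta g_t(\rho)/2+|w|\dot G\}\le V|w|\dot G\,(1-\beta|w|/2)\le0.$$
So the probability of stopping is at most $eV(0)=e(Y/z)^{K/2}$.

On the other paths, $\log\sigma_1$ grows at asymptotic rate at least $2$. For negative $\sigma_j$, $\log|\sigma_j|$ grows at rate at most $1$. Hence $P(t)\to0$ on these paths, and Lemma 2 completes the proof. ∎

From now on we start at an admissible $T$ with $s\ge1$ and take $z=z_*$, $v=1/s$. Then $\rho$ starts at $1/u_1$, and $g_t(0)=\xi+u_1+G$. Put $\varepsilon=\max(u_1,v)$. Bounding the derivatives of $u(u+v)$ and $u^2(u+v)$ on $[-v,u_1]$, we get
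$$-vG\le\kappa_t\le u_1(u_1+v)+(2u_1+v)G,\qquad 1-5\varepsilon^2(1+G)\le\Gamma_t(0)\le1+v^2G.\tag{13}$$

**Lemma 5.** *As long as $s^2\ge40(1+G)$, the following hold.*

1. *If $\rho\le2/u_1$, then $g_t(\rho)\le\xi+4+6G-\frac12w^2\dot G$.*
2. *If $-s/2\le\zeta\le0$, then $g_t(\zeta)\le\xi+1+2G-h_T(\zeta)$.*
3. *If $-s/2\le\zeta\le0$ and $h_T(\zeta)\ge\xi+3+3G$, then $P(t)\le e^{1-(\zeta-\rho)/2}$.*

*Proof.* By (13), $g_t(0)+\kappa_t\rho$ is at most $\xi+1+2G$ for $\rho\le0$. For $0\le\rho\le2/u_1$ it is at most $\xi+2+4G+(1+v\rho)(1+G)$. With (12) this proves part 1 when $v\rho\le1$. If $v\rho>1$, then $\varepsilon<2v$ and $\Gamma_t(0)\ge1/2$. Part 1 then follows from
$$\tfrac12\rho^2\Gamma_t(\rho)\ge\frac{\rho^2}{4(1+v\rho)}\ge\frac{s^2}{16}(1+v\rho)\ge(1+v\rho)(1+G).$$

For $-s/2\le\zeta\le0$, the function $u(1+v\zeta)/(1-u\zeta)$ of $u\ge-v$ has derivative at most $2$, and its value at $u_1$ is at most $1$. With (3) this gives part 2.

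For part 3 we may assume $\rho<\zeta$. By concavity the tangent to $g_t$ at $\zeta$ has slope at least $\kappa_t\ge-vG$. On $[-s,\zeta]$ it is therefore at most $g_t(\zeta)+G\le-2$. Apply Lemma 4 at $z_*(1+v\zeta)$ with $K=s$, and use $s\log\frac{1+v\zeta}{1+v\rho}\ge\zeta-\rho$. ∎

Apart from the formula for $\dot G$, the proofs of (13) and Lemma 5 use only $-v<u_j(t)\le u_j$. They remain valid if some positive $\sigma_j$, $j\ge2$, are replaced by zero at time $0$, and this jump is counted in $G$.

**Lemma 6.** *There is an absolute constant $C$ such that $\overline F(\omega,x)\le C/K$ whenever $x<-K$ and $K\ge16$.*

*Proof.* Let $\xi\le-K$ and let $s$ be large. Stop when $G=K/12$, $\rho=2/u_1$ or $\rho=-\sqrt K$. Until then Lemma 5 gives $g_t(\rho)\le-K/4-\frac12w^2\dot G$. In particular the stopping time is finite.

Let $\phi(w)=34\arctan w$, so that $|\phi''|\le\phi'$. The drift of $G+\phi(w)$ is at most $\dot G(1-\frac12w^2\phi')-2\phi'$. For $|w|\ge1/4$ we have $w^2\phi'\ge2$. For $|w|\le1/4$ we have $\dot G\le3\Gamma_t(0)\le6$ and $\phi'\ge32$. Hence $G+\phi(w)$ is a supermartingale, and the first exit has probability at most $408\pi/K$.

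The second exit requires $w$ to rise by at least $1/(u_1+2v)\ge1/3$, which has probability at most $e^{-K/24}$. At the third exit, part 3 of Lemma 5 with $\zeta=0$ gives $P(t)\le e^{1-\sqrt K/2}$. Now apply Lemma 2. ∎

## 5 The uniform approximation

We now prove the main theorem.

**Theorem 2.** *There are distribution functions $F_\omega$, $\omega\in\Omega$, with $F_\omega(x)$ jointly continuous in $(\omega,x)$, such that*
$$\lim_{S\to\infty}\ \sup_{T:\,s\ge S}\ \sup_{n\ge1}\ \Big|P_n(T)-F_{\omega(T)}\Big(\frac{\nu_*-n}{s}\Big)\Big|=0,$$
*where $T$ ranges over admissible matrices of all sizes. We have $F_0=F_{\rm TW}$. If $\omega$ has finite support and $\gamma=0$, then $F_\omega(x)$ equals (5), and this determines every $F_\omega$ by continuity.*

*Proof.* It suffices to show $\overline F=\underline F$. Indeed, the common value $F$ is then continuous. Monotonicity in $n$, (9) and Lemma 6 show that each $F_\omega$ is a distribution function, and they handle sequences with $\xi\to\pm\infty$. Uniformity follows from the compactness of $\Omega$, and the stated values follow from Examples A and B.

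The function $\overline F-\underline F$ is upper semicontinuous and tends uniformly to zero as $|x|\to\infty$. So it attains its maximum $\Delta$ at some $(\omega,x)$. Take sequences $(T,n)$ and $(T',n')$ converging to this point, with $P_n(T)-P_{n'}(T')\to\Delta$. Primes refer to the second sequence.

Fix a large $L$. We drive both processes (10) by the same Brownian motion. We stop at the first time $t_*$ at which $w$ or $w'$ leaves $(-L,M)$, or at time $1$ if that comes first. The level $M$ is specified below. Let
$$\mathcal E=\{|2B_t+At|\le1/4\ \text{ for }0\le t\le1\},$$
an event of positive probability for every constant $A$. We shall establish three facts.

- (a) $G$ and $G'$ are bounded up to time $t_*$ by a constant independent of $L$.
- (b) At time $t_*$, $\rho-\rho'\to0$, and $g_{t_*}-g'_{t_*}\to0$ on bounded sets lying a fixed distance to the left of $\rho$. Both functions stay bounded on such sets. This holds uniformly over Brownian paths.
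- (c) For a suitable fixed $A$, on $\mathcal E$ the exit occurs at $-L$.

We first show how they finish the proof. The function in Lemma 1 for the stopped matrix is
$$g_{t_*}(\zeta)-\frac{1+v\zeta}{\rho-\zeta},\qquad\zeta<\rho.$$
Choose any sequence of paths. By (b) and concavity, along a subsequence this function and its primed version have a common limit on $(-\infty,\lim\rho)$. The limit tends to $-\infty$ at the left end, by part 2 of Lemma 5. It does so at the right end because of the pole, or by (16) below if $\rho\to\infty$. By Lemma 1 the two stopped pairs converge to the same point. Hence $P(t_*)-P'(t_*)\le\Delta+o(1)$ uniformly over paths.

On $\mathcal E$ we apply part 3 of Lemma 5 with $\zeta=-L/2$, which is allowed for large $L$ by (a) and (4). It gives $P(t_*)\le e^{2-L/4}$. By Lemma 2,
$$\Delta\le\Pr[\mathcal E]\,e^{2-L/4}+(1-\Pr[\mathcal E])\Delta.$$
Thus $\Delta\le e^{2-L/4}$ for every large $L$, and $\Delta=0$. It remains to prove (a)–(c).

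*Case 1: $\omega_1>0$.* Take $M=3/(2\omega_1)$, and let $J$ be the number of indices with $\omega_j\ge\omega_1/4$. Up to time $t_*$ we have $\rho=w+O(v)$. For $j>J$, eventually $u_j\le\omega_1/4$. Write $u_j(t)=U_t(u_j)$, where $U_t(u)=u-u^2(u+v)k_t(u)$. Then (10) becomes
$$\dot k=\{1-u(u+v)k\}^2(1-u^2k)\frac{1+v\rho}{1-U_t(u)\rho},\qquad k_0=0.\tag{14}$$
For small $v$ and $-v\le u\le\omega_1/4$, the denominator is at least $1/2$ and $0\le k_t\le3t$. Hence $G\le J+3t$, which proves (a). By Lemma 5 the drifts of $w,w'$ are bounded above. Since both start at $1/\omega_1+o(1)<M-1/4$, (c) follows.

Let $\tilde\mu$ be the part of $\mu_T$ coming from $j>J$. For $2\le j\le J$ define $\rho_j=1/u_j(t)$ and $e^{vw_j}=1+v\rho_j$. By (2) and (3),
$$\begin{aligned}g_t(\zeta)={}&-\sum_{j=2}^J\frac{1+v\zeta}{\rho_j-\zeta}+\xi+\sum_{j=1}^J\{u_j+u_j(u_j+v)\zeta\}\\&-\int\Big\{\zeta^2-\frac{(1+v\zeta)k_t(u)}{1-U_t(u)\zeta}\Big\}\frac{\tilde\mu(du)}{1-u\zeta}.\end{aligned}\tag{15}$$
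The right-hand side of (14) is Lipschitz in $(u,v,\rho,k)$ on the relevant compact set. Hence
$$|k_t(u)-k'_t(u')|\le C\big(|u-u'|+v+v'+\sup\nolimits_{[0,t]}|w-w'|\big).$$
Also $k_t$ is uniformly Lipschitz in $u$, and $\tilde\mu,\tilde\mu'$ have the same weak limit. So, apart from the first sum in (15), the two drifts differ by at most $C\sup_{[0,t]}|w-w'|+o(1)$.

At $\zeta=\rho$, the terms of the first sum satisfy
$$\frac{1+v\rho}{\rho_j-\rho}=\dot w_j=\frac v{e^{v(w_j-w)}-1}=\frac1{w_j-w}+O(v),$$
uniformly in $w_j>w$. Put $d_j=w_j-w$ and $\mathsf e^2=(w-w')^2+\sum_{j=2}^J(w_j-w_j')^2$. The singular terms contribute
$$2\sum_j(d_j-d_j')(1/d_j-1/d_j')\le0$$
to the derivative of $\mathsf e^2$. Therefore $d\mathsf e^2/dt\le C\sup_{[0,t]}\mathsf e^2+o(1)$. Since $\mathsf e(0)\to0$, Gronwall's inequality gives $\mathsf e\to0$ uniformly. The $w_j$ stay bounded, because $\dot w_j\le1$ when $w_j\ge M+1$. Now (15) gives (b). This argument includes the case $\omega_1=\omega_2$.

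*Case 2: $\omega=0$.* Here $w$ and $w'$ start far away, and we first bring them to a common level. Let $\varepsilon=\max(u_1,v,u_1',v')\to0$ and $w_*=\varepsilon^{-1/4}$. Initially $w\ge1/(2\varepsilon)>w_*$. Run each process separately until $w=w_*$, $\rho=2/u_1$ or $G=1$.

During this stage $\dot G\ge\Gamma_t(0)\ge1/2$, so Lemma 5 gives $g_t(\rho)\le-\frac14w^2\dot G\le-1$. Thus $G-4/w$ is a supermartingale, and $\mathbb EG\le4/w_*$ at the end of the stage. The probability of reaching $\rho=2/u_1$ is at most $e^{-1/(6\varepsilon)}$. Outside an event of probability $o(1)$, which is negligible in the inequality for $\Delta$, both processes reach $w_*$ with $G,G'\le w_*^{-1/2}$.

Now reset both clocks, keeping the coordinates and the values of $G,G'$. Couple the processes by a new Brownian motion, with $M=2w_*$. For $|\zeta|\le3w_*$ and $G\le3$, (13) gives $\kappa_t=O(\varepsilon)$ and $\Gamma_t(\zeta)=1+O(\varepsilon w_*)$. Hence $G=t+o(1)$, which proves (a). By (11),
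$$g_t(\zeta)=x+t-\zeta^2+o(1)\tag{16}$$
uniformly for $t\le t_*$ and $|\zeta|\le3w_*$. Since $\rho=w+O(\varepsilon w_*^2)$, the drift of $w$ is $x+t-w^2+o(1)$. As $w,w'\ge-L$,
$$\frac d{dt}(w-w')^2\le(4L+1)(w-w')^2+o(1),$$
and (b) follows.

On $\mathcal E$, the function $y=w-2B_t-At$ is within $1/4$ of $w$ and satisfies $\dot y\le x+2-A-\{(y-1)^+\}^2$. For large $A$, this inequality forces $y$ to decrease below $-L-1$ before time $1$ from any starting point. The same holds for $w'$, which proves (c). ∎

## 6 Roy's largest root

Let $\sigma_1,\dots,\sigma_m$ be the eigenvalues of $\Sigma_2^{-1}\Sigma_1$, and let $\Sigma$ be the diagonal matrix formed from them. Put
$$p=n_1+n_2-m,\qquad T_\lambda=\Sigma\oplus(-\lambda I_p).$$
The next lemma is a consequence of the two representations of the matrix $t$ distribution (Dickey, 1967).

**Lemma 7.** *For $n_1\ge1$, $n_2\ge m$ and $\lambda>0$, we have $\Pr[\ell_1<\lambda]=P_{n_1}(T_\lambda)$.*

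*Proof.* Let $X_1$ and $X_2$ be standard Gaussian matrices of sizes $m\times n_1$ and $p\times n_1$. Let $W$ be Wishart with $n_2$ degrees of freedom and covariance $I_m$, all three independent. Then $\ell_1$ has the law of $\|W^{-1/2}\Sigma^{1/2}X_1\|^2$, where the norm is the operator norm.

The law of $\|CX_1\|$ depends only on the singular values of the square matrix $C$. Transposing $C$, we see that $\ell_1$ has the law of $\|\Sigma^{1/2}M\|^2$ with $M=W^{-1/2}X_1$. Integrating out the Wishart factor shows that $M$ and $X_1(X_2^tX_2)^{-1/2}$ both have density proportional to $|I+MM^t|^{-(n_1+n_2)/2}$. With the second representation, the event becomes $X_1^t\Sigma X_1<\lambda X_2^tX_2$. ∎

On the range where $T_\lambda$ is admissible, $\nu_*(T_\lambda)$ increases continuously from $0$ to $p$. For $n_2>m$ define $\lambda_0$ by $\nu_*(T_{\lambda_0})=n_1$. Compute $q_j$, $s$, $u_j$ and $\omega$ from $T_{\lambda_0}$, and put $Q=\sum_{j\le m}q_j(1+q_j)$.

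**Theorem 3.** *As $\min(n_1,n_2-m)\to\infty$,*
$$\sup_x\Big|\Pr\Big[\ell_1\le\lambda_0\Big(1+\frac sQx\Big)\Big]-F_\omega(x)\Big|\to0,$$
*uniformly in $m\ge1$ and in positive definite $\Sigma_1,\Sigma_2$. In this regime the possible nondegenerate limit laws of $\ell_1$, up to location and scale, are exactly the $F_\omega$, $\omega\in\Omega$.*

*Proof.* Let $\beta=\lambda_0z_*/(1+\lambda_0z_*)$. By (1),
$$Q=p\beta(1-\beta),\qquad n_1=p\beta^2+\sum_{j\le m}q_j^2,\qquad s^3=\beta Q+\sum_{j\le m}q_j^2(1+q_j).$$
If $\beta\le1/2$, then $s^3\ge n_1/2$. If $\beta>1/2$, then $n_2-m=p-n_1\le2p(1-\beta)\le8s^3$. Hence $s\to\infty$. Also $s^3\le Q(1+q_1)\le Q(1+s)$, so $s/Q=O(v)$ with $v=1/s$.

By compactness it suffices to treat sequences along which $\omega$ converges, say to $\omega^*$. Fix $x$ and let $\lambda=\lambda_0(1+xs/Q)$. At $z=z_*(1+v\zeta)$, replacing $\lambda_0$ by $\lambda$ adds to $\nu(z)$ the quantity
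$$p\int_{\lambda_0z}^{\lambda z}\frac{dy}{(1+y)^2}=Q\log\frac\lambda{\lambda_0}\,(1+O(v))=sx\,(1+O(v)).$$
By (3) and Lemma 1, $(T_\lambda,n_1)\to(\omega^*,x)$. Theorem 2 and Lemma 7 give convergence for each $x$. It is uniform in $x$ because the limit is continuous.

By convergence of types there are no other limit laws. The matrices of Example B have the form $T_{\lambda_0}$, once $r$ is adjusted to make $\nu_*$ an integer. By density and a diagonal argument every $F_\omega$ occurs. ∎

In particular, the test which rejects for $\ell_1>c$ has power $1-F_\omega\big((c/\lambda_0-1)Q/s\big)+o(1)$ in this regime, uniformly over all alternatives.

## 7 Conditions for the Tracy–Widom and normal limits

To distinguish the laws $F_\omega$ we study their upper tails. Assume $\omega_1>0$ and put $d=1/\omega_1$ and $h=h_\omega$. Define
$$H(r)=\int_{-r}^0h=\frac{\gamma r^3}3+\sum_j\psi(\omega_jr),\qquad\psi(y)=\frac{y^2}2-y+\log(1+y),\tag{17}$$
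$$\Lambda(x)=\max_{r\ge0}\{x(r+d)-H(r)\}.$$
The maximizer $L$ solves $h(-L)=x$, and $\sqrt x\le L\le2x$ for $x\ge1$. In this section constants may depend on $\omega$.

**Lemma 8.** *For all large $x$,*
$$\Lambda(x)-C\log x\le-2\log(1-F_\omega(x))\le\Lambda(x)+CLx^{1/3}.$$

*Proof.* On $[0,d)$ we have $h(\zeta)\le d^3/(d-\zeta)$. On $(-\infty,-1]$ we have $|h'|\ge1/2$, by (4) and convexity. So the integral in (9) is $\Lambda(x)-O(\log x)$. This proves the first inequality.

For the second, fix a large $x$ and take a sequence converging to $(\omega,x)$. With $J$ and $M$ as in Case 1 of Theorem 2, replace $\sigma_2,\dots,\sigma_J$ by zero. This can only increase $P_n$.

Far along the sequence, (14) gives $G\le J+3t$ while $t\le4x^{1/3}$ and $-3x\le w\le M$. Choose $x_1=x+C_1x^{1/3}$ so that $\xi+5+6G\le x_1$ in this range. By parts 1 and 2 of Lemma 5, the drift of $w$ is at most the nondecreasing function
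$$b(w)=\max\{x_1-h(\min(w,0)),\ x^{2/3}\}.$$
Define $L_1$ by $h(-L_1)=x_1$. Convexity gives $L_1\le Lx_1/x$.

Let $\delta=x^{-1/4}$, and solve $\dot\varphi=-b(\varphi)$ with $\varphi(0)=d+2\delta$. The solution reaches $-L_1-5$ at a time $t_1\le(L_1+d+6)x^{-2/3}\le4x^{1/3}$. Consider the event
$$|B_t-\varphi(t)+\varphi(0)|\le\delta/2\qquad(t\le t_1).$$
On this event, as long as $w\le\varphi$, we have
$$w_t\le w_0+2B_t+\int_0^tb(\varphi)\le w_0+\delta+\varphi(t)-\varphi(0)<\varphi(t).$$
Hence $w$ reaches $-L_1-5$ by time $t_1$. At that moment part 3 of Lemma 5, with $\zeta=-L_1$, gives $P(t)\le e^{-1}$. So $1-F_\omega(x)$ is at least half the probability of the event.

By the Cameron–Martin formula, symmetry and the Brownian small ball estimate, that probability is at least
$$c\exp\Big(-\frac12\int_{-L_1-5}^{d+2\delta}b(w)\,dw-\frac{Ct_1}{\delta^2}\Big).$$
Here we used $\int\dot\varphi^2dt=\int b\,dw$. By convexity, $b=x^{2/3}$ only on a part of this interval of length at most $L_1x^{-1/3}+5$. Thus the integral is at most
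$$\Lambda(x_1)+2\delta x_1+L_1x^{1/3}+5x^{2/3}\le\Lambda(x)+CLx^{1/3}.$$
Since $t_1/\delta^2=O(L)$, the proof is complete. ∎

We use two known facts about $F_{\rm TW}$. It is strictly increasing, and $\log(1-F_{\rm TW}(x))=-\frac23x^{3/2}+O(\log x)$ as $x\to\infty$ (see Dumaz and Virág, 2013).

**Theorem 4.** *Up to location and scale, $F_\omega$ is the real Tracy–Widom law if and only if $\omega=0$. It is normal if and only if $\omega_1=1$.*

*Consequently, along any sequence with $\min(n_1,n_2-m)\to\infty$, Roy's root has a real Tracy–Widom limit under some centering and positive scaling if and only if $u_1\to0$. It has a nondegenerate normal limit if and only if $u_1\to1$.*

*Proof.* Sufficiency follows from Theorem 2 and (5). The statement on $\ell_1$ follows from the first statement by Theorem 3, compactness and convergence of types. For necessity we use the following limits as $r\to\infty$, given by dominated or monotone convergence:
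$$r^{-3}\sum\psi(\omega_jr)\to0,\qquad r^{-2}\sum\psi(\omega_jr)\to\tfrac12\sum\omega_j^2,\qquad r^{-1}\sum\{\tfrac12\omega_j^2r^2-\psi(\omega_jr)\}\to\sum\omega_j.\tag{18}$$

Suppose that $\omega_1>0$ and $F_\omega(x)=F_{\rm TW}(ax+b)$ with $a>0$. The first inequality of Lemma 8, at $x=(r+d)^2/(4a^3)$, gives
$$H(r)\ge(r+d)^3/(12a^3)-O(r).\tag{19}$$
Hence $\gamma>0$, and so $L=O(\sqrt x)$. The second inequality, at $x=h(-r)$, then gives
$$H(r)\le(r+d)^3/(12a^3)+O(r^{5/3}).$$
By (17) and (18) we obtain $\gamma=1/(4a^3)$ and $\sum\omega_j^2=2\gamma d$. Then (19) and the last limit in (18) give $\sum\omega_j<\infty$.

Take a sequence converging to $(\omega,x)$. Replace its $J$ largest eigenvalues by zero, where $J$ tends slowly to the number, possibly infinite, of nonzero $\omega_j$. This can only increase $P_n$. By (2), the left-hand side of (3) for the new matrix, with the old $z_*$ and $v$, tends to
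$$x+\sum\omega_j+\zeta\sum\omega_j^2-\gamma\zeta^2.$$
By Lemma 1 and Theorem 2 there is a constant $b'$ such that $F_{\rm TW}(ax+b)\le F_{\rm TW}(\gamma^{-1/3}x+b')$ for all $x$. Since $a<\gamma^{-1/3}$, this fails for large negative $x$.

Next suppose that $F_\omega$ is normal with variance $2\theta$. Then $\omega_1>0$. In the same way, Lemma 8 with $L\le2x$ gives
$$\theta r^2/2-O(r)\le H(r)\le(\theta/2+o(1))r^2.$$
By (18), $\gamma=0$, $\sum\omega_j^2=\theta$ and $\sum\omega_j<\infty$.

If $\omega_2>0$, apply (5) to normalized truncations of $\omega$, and bound the largest eigenvalue below by the first two diagonal entries. In the limit this gives $F_\omega(x)\le\Phi\big((x+b')/\sqrt{2\theta}\big)^2$ for some $b'$, where $\Phi$ is the standard normal distribution function. This is impossible as $x\to-\infty$. Hence $\omega_2=0$ and $\omega_1=1$. ∎

For an example with no separated eigenvalue, take $\sigma_j=1/\{1+(j/m)^\alpha\}$ for $j\le m$, with $0<\alpha<1/2$. Use the matrix $T$ of Section 2 with $q_j=(m/j)^\alpha$ and $p$ a large fixed multiple of $m$. Then $s^3=m^{3\alpha}\sum_{j\le m}j^{-3\alpha}+O(m)$. The edge is never regular, because $\sigma_1z_*\to1$. Nevertheless the limit in Theorem 2 is Tracy–Widom exactly when $\alpha\le1/3$. For $\alpha>1/3$ it is $F_\omega$ with $\gamma=0$ and $\omega_j\propto j^{-\alpha}$, a sequence which is not even square summable.

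## 8 Discussion of open problems

The proof of Theorem 2 uses compactness and gives no rate of convergence. An explicit error bound would show for which dimensions the approximation can replace an exact evaluation by the holonomic gradient method.

We have not treated the case of bounded $s$. The assumption in Theorem 3 cannot simply be dropped, as the $F$ distribution for $m=1$ shows. Lemmas 3 and 4 do not require large $s$, and they may be useful for the hard edge regime, where $n_2-m$ stays bounded.

Theorem 4 separates two members of the family from all the others. We do not know whether $F_\omega$ determines $\omega$ in general. For numerical work it would also be desirable to have a formula for $F_\omega$ more direct than approximation by (5).

Finally, equation (6) concerns a single extreme root in the central case. Joint laws of several roots and non-central alternatives are not covered by our argument.
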